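\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathfrak B}
\newcommand{\I}{\mathcal I}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\intr}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[example]{Remark}

\title{\bf A Necessary and Sufficient Fundamental Lemma for Realizable
Leibniz-Affine LPV Systems in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

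\begin{document}
\maketitle

\begin{abstract}
Direct data-driven control starts from the representation of a system by one of its measured trajectories. For continuous-time linear parameter-varying (LPV) systems with Leibniz-affine scheduling dependence, Schmitz and Verhoek derived such a representation from a sufficient rank condition, assuming differentiable data and an identity leading coefficient. We find the necessary and sufficient rank condition for every Leibniz-affine system that has a state-space realization with static scheduling dependence. It contains a correction for hidden static relations, applies to noise-free square-integrable data, and yields all weak trajectories. We characterize the systems for which one trajectory can meet it. For these, almost every initial state and piecewise constant excitation does so with a number of switches that does not grow with the order and is optimal for Gramians of large depth. For differentiable data, we also give a necessary and sufficient test for observable state-space systems with polynomial dependence, whose behavior is then recovered through constrained limits.
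\end{abstract}

\section{Introduction}
The Fundamental Lemma of Willems et al.~\cite{W} allows one measured trajectory to replace the model of a discrete-time linear time-invariant (LTI) system. The trajectories that can play this role are characterized by a rank condition~\cite{MD}. Discrete-time \emph{linear parameter-varying} (LPV) versions are given in~\cite{V21,V24}, with a necessary and sufficient condition for shifted-affine scheduling dependence in~\cite{V24}.

In continuous time, the Hankel matrix can be replaced by a Gramian of the data and their derivatives~\cite{S24}. For LTI systems, recent work extracts image representations from this Gramian~\cite{RSW}, and avoids differentiation by means of test functions~\cite{LM} or Hankel integral operators~\cite{EZW}. For LPV systems, the strongest result known to us is that of Schmitz and Verhoek~\cite{SV}. They embed a system with \emph{Leibniz-affine} dependence into an LTI system and obtain a sufficient rank condition.

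Several questions are left open in~\cite{SV}. Is the rank condition necessary? Can the assumption on the leading coefficient be removed, as the authors expect? Can the trajectories along a given scheduling signal be described as in discrete time? Can larger classes be treated? Moreover, the result concerns differentiable signals only, and it does not say whether data of the required rank exist.

Our contributions are as follows. All of them concern noise-free data.
\begin{enumerate}
\item For every Leibniz-affine behavior that has a state-space realization with static dependence, we give a necessary and sufficient rank condition (Theorem~\ref{thm:main}). Such a realization is what~\cite{SV} uses to define the order. Neither the data nor the represented trajectories need to be differentiable. The correct rank can be smaller than that of~\cite{SV}, and we compute the difference. Corollaries treat singular leading coefficients and fixed scheduling signals.
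\item Within this class, we determine when informative data exist. In that case, almost every piecewise constant experiment with $\mu$ switches is informative, where the initial state counts as part of the experiment and $\mu$ is bounded in terms of the numbers of signals alone. For Gramians of large depth, fewer switches never suffice (Theorem~\ref{thm:exp}).
\item We give a necessary and sufficient test for all observable state-space systems with static polynomial dependence, which need not be Leibniz-affine (Theorem~\ref{thm:poly}). Here the data must be differentiable, and nonsmooth trajectories are obtained as limits.
\end{enumerate}
The embedding in~\cite{V24,SV} declares the products of scheduling and manifest variables to be free. We instead compute the \emph{smallest} LTI embedding, and find that its free directions are exactly those in which the lifted signal can jump.

Section~\ref{s:prob} states the problem and Section~\ref{s:beh} collects preliminaries. Section~\ref{s:emb} constructs the embedding, Section~\ref{s:fl} contains the main results, and Section~\ref{s:conc} concludes. The proofs are in the appendix.

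\subsubsection*{Notation}
Let $\I=(0,T)$ with $T<\infty$. The spaces $L^a$ and $W^{k,a}$ are taken over $\I$, and $\partial$ is the distributional derivative. We write $\col$ for vertical stacking, $\otimes$ for the Kronecker product, and $\Lambda_Lz=\col(z,\partial z,\dots,\partial^{L-1}z)$ for the jet of depth $L$. A polynomial matrix $N(\xi)=\sum_{k<L}N_k\xi^k$ is identified with $[N_0\ \cdots\ N_{L-1}]$, so that $N(\partial)z=N\Lambda_Lz$. Piecewise constant signals have finitely many pieces. ``Almost every'' refers to Lebesgue measure.

\section{Problem description}\label{s:prob}
Let $\PP\subseteq\R^{n_p}$ be convex with nonempty interior. A \emph{pair} $(w,p)$ consists of a manifest signal $w\in L^2(\I,\R^{n_w})$ and a scheduling signal $p\in L^\infty(\I,\PP)$. Its lift is
\[
z=H(p)w:=\col(w,p\otimes w),
\]
which has $q:=(1+n_p)n_w$ components. The lift of $(\bar w,\bar p)$ is denoted by $\bar z$. A behavior is \emph{Leibniz-affine}~\cite{SV} if it has the form
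\begin{equation}\label{eq:ker}
\B=\{(w,p)\mid R(\partial)z=0\},\qquad R\in\R[\xi]^{n_k\times q}.
\end{equation}
We put $\B_p=\{w\mid(w,p)\in\B\}$. The order $n$, lag $\ell$ and input dimension $m$ of $\B$ are recalled in Section~\ref{s:beh}.

The main theorem of~\cite{SV} makes the following assumption, where $r=\deg R$ and $w=\col(u,y)$.
\begin{itemize}
\item[(SV)] The input and output polynomials in~\eqref{eq:ker} are generically coprime, the coefficient of $\partial^ry$ is the identity, and the coefficient of each $\partial^r(p_jy)$ is zero.
\end{itemize}
It considers $L\ge\ell+1$ and a trajectory with $z\in W^{L-1,2}$ such that
\begin{equation}\label{eq:old}
\rank\int_\I(\Lambda_Lz)(\Lambda_Lz)^\top dt=L(m+n_pn_w)+n.
\end{equation}
The conclusion is that a pair in $W^{L-1,2}\times W^{L-1,\infty}$ belongs to $\B$ if and only if $\Lambda_L\bar z$ takes its values in the image of this Gramian. Two examples show what is missing.

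\begin{example}\label{ex:rc}
The RC circuit that motivates~\cite{SV} is $r_0\,\partial((c_0+c_1p)y)+y=u$, with $r_0c_1\ne0$. Its leading coefficient depends on $p$, so (SV) fails. No other representation helps: for $u=0$, (SV) forces $y$ to be continuous, whereas the capacitor voltage jumps with $p$.
\end{example}

\begin{example}\label{ex:hidden}
Let $\dot y_1=u$, $y_2=p_1y_1$ and $y_3=p_2y_1$. Every trajectory also satisfies $p_2y_2=p_1y_3$. This relation is linear in $z$, but it does not follow from the three equations once the products are treated as free signals. We will see that it makes~\eqref{eq:old} unattainable.
\end{example}

We seek the exact condition under which one trajectory of~\eqref{eq:ker} represents all of $\B$, and experiments that meet it.

\section{Leibniz-affine behaviors \& their realizations}\label{s:beh}
\subsection{Annihilators and a Gramian for Weak Solutions}
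The \emph{lag} $\ell$ is the least degree of a matrix $R$ representing $\B$. The \emph{annihilators} of degree less than $L$ form the space
\[
\mc N_L=\{N\in\R^{1\times Lq}\mid N(\partial)z=0\text{ for all }(w,p)\in\B\},\qquad d_L:=Lq-\dim\mc N_L .
\]
We remove derivatives by repeated integration, a classical device in identification~\cite{D}. Let $(Jz)(t)=\int_0^tz$. Let $\Pi$ be the componentwise orthogonal projection of $L^2$ onto the orthogonal complement of the polynomials of degree at most $L-2$, with $\Pi=I$ for $L=1$. For a measured pair, define
\begin{equation}\label{eq:gamma}
\tilde\Lambda_Lz=\Pi\col(J^{L-1}z,\dots,Jz,z),\qquad
\Gamma=\int_\I(\tilde\Lambda_Lz)(\tilde\Lambda_Lz)^\top dt .
\end{equation}

\begin{lemma}\label{lem:gram}
We have $N\Gamma=0$ if and only if $N(\partial)z=0$. In particular, if $z\in W^{L-1,2}$, then $\Gamma$ has the same image as the Gramian in~\eqref{eq:old}. If $(w,p)\in\B$ and $L\ge\ell+1$, then $\rank\Gamma\le d_L$, with equality if and only if
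\begin{equation}\label{eq:rep}
\B=\{(\bar w,\bar p)\mid\tilde\Lambda_L\bar z=\Gamma g\text{ for some }g\in L^2(\I,\R^{Lq})\}.
\end{equation}
\end{lemma}
The task is therefore to compute $d_L$.

\subsection{Realizations and Complexity}
A \emph{realization} of $\B$ is a system
\begin{equation}\label{eq:ss}
\dot x=A(p)x+B(p)u,\qquad y=C(p)x+D(p)u,
\end{equation}
such that $\B$ consists of the pairs for which some $x\in W^{1,2}$ solves~\eqref{eq:ss}. Here $w=\col(u,y)$ up to a permutation, $m=\dim u$ and $n_y=\dim y$. The matrices are arbitrary Borel functions that are bounded on bounded subsets of $\PP$. We call $\B$ \emph{realizable} if it has a realization. Its \emph{order} is then the least state dimension. Assumption (SV) implies realizability; see~\cite{SV} or Appendix~\ref{a:sing}.

System~\eqref{eq:ss} is \emph{observable} if the subspace
\[
\mc U=\{a\mid C(\rho_0)A(\rho_1)\cdots A(\rho_k)a=0\text{ for all }k\ge0,\ \rho_0,\dots,\rho_k\in\PP\}
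\]
is zero. A realization of least dimension is observable, since $\mc U$ can be factored out. The next lemma is a variant of~\cite[Thm.~5]{PTM}, which treats affine dependence.

\begin{lemma}\label{lem:obs}
If~\eqref{eq:ss} is observable, then every interval carries a piecewise constant $p$ for which $u=0$ and $y=0$ on that interval imply $x=0$.
\end{lemma}

\section{The smallest LTI embedding}\label{s:emb}
Write $v=(u,p)$ and
\[
f(x,v)=A(p)x+B(p)u,\qquad h(x,v)=H(p)\col(u,C(p)x+D(p)u),
\]
so that $\dot x=f(x,v)$ and $z=h(x,v)$. When $v$ switches, $z$ jumps within the \emph{jump space}
\[
\Delta=\spn\{h(x,v)-h(x,\tilde v)\mid x\in\R^n,\ v,\tilde v\in\R^m\times\PP\},\qquad\mu:=\dim\Delta .
\]
No structure was imposed on the matrices in~\eqref{eq:ss}. The key step is that the existence of a kernel representation~\eqref{eq:ker} forces one.

\begin{lemma}\label{lem:state}
Let~\eqref{eq:ss} be an observable realization of~\eqref{eq:ker} of dimension $n$, and let $r=\deg R$.
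\begin{itemize}
\item[(a)] There is a polynomial matrix $X$ of degree less than $r$ with $x=X(\partial)z$ along every trajectory.
\item[(b)] There are constant matrices $F,G$ with $f(x,v)=Fx+Gh(x,v)$ for all $x,v$.
\item[(c)] If $\rho\in\PP$ and $H(\rho)\col(0,\eta)\in\Delta$ with $\eta\in\R^{n_y}$, then $\eta=0$.
\end{itemize}
\end{lemma}

Fix $\rho_0\in\PP$, put $C_0x=h(x,(0,\rho_0))$, and let the columns of $E$ be a basis of $\Delta$. Then $h(x,v)=C_0x+Ee$ for a unique $e=e(x,v)\in\R^\mu$. With $A_0=F+GC_0$ and $B_0=GE$, every trajectory satisfies
\begin{equation}\label{eq:lti}
\dot x=A_0x+B_0e,\qquad z=C_0x+Ee .
\end{equation}
Regarding $e$ as a free input gives an LTI embedding that loses no linear relation.

\begin{proposition}\label{prop:dim}
Under the hypotheses of Lemma~\ref{lem:state}, the following hold.
\begin{itemize}
\item[(a)] The functions $A,B,C,D$ are rational, without poles in $\PP$.
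\item[(b)] The rank of $C(p)$ does not depend on $p$. The \emph{defect}
\begin{equation}\label{eq:delta}
\delta:=\dim\mc N_1-\big(n_y-\rank C(p)\big)
\end{equation}
is nonnegative, and $\mu=m+n_pn_w-\delta$. If $C(p)$ has full row rank, then $\mc N_1=0$ and $\delta=0$.
\item[(c)] System~\eqref{eq:lti} has the same annihilators as $\B$, and $d_L=L\mu+n$ for all $L\ge r+1$.
\end{itemize}
\end{proposition}
At each scheduling value, $w$ obeys $n_y-\rank C(p)$ independent static constraints. The defect counts the static annihilators in excess of this number.

\section{A necessary and sufficient Fundamental Lemma}\label{s:fl}
\subsection{The Exact Rank Condition}
Leibniz' rule defines a block lower triangular matrix $\mc H(\pi)$ with $\Lambda_Lz=\mc H(\Lambda_Lp)\Lambda_Lw$ for smooth pairs. For a scheduling jet $\pi$ in $\Omega=\intr\PP\times\R^{(L-1)n_p}$, the data determine the subspace
\[
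\mc F(\pi)=\{W\in\R^{Ln_w}\mid\mc H(\pi)W\in\im\Gamma\}.
\]

\begin{theorem}\label{thm:main}
Let $\B$ be Leibniz-affine and realizable, with order $n$, lag $\ell$, input dimension $m$ and defect $\delta$. Let $L\ge\ell+1$, and form $\Gamma$ from any $(w,p)\in\B$. Then
\begin{equation}\label{eq:rank}
\rank\Gamma\le L(m+n_pn_w-\delta)+n,
\end{equation}
and the following statements are equivalent.
\begin{itemize}
\item[(i)] Equality holds in~\eqref{eq:rank}.
\item[(ii)] The representation~\eqref{eq:rep} of the whole behavior holds.
\item[(iii)] A pair $(\bar w,\bar p)\in W^{L-1,2}\times W^{L-1,\infty}$ lies in $\B$ if and only if $\Lambda_L\bar z=\Gamma g$ for some $g\in L^2$.
\item[(iv)] $\dim\mc F(\pi)=Lm+n$ for all $\pi$ in a subset of $\Omega$ of positive measure.
\end{itemize}
If they hold, then for every $\pi\in\Omega$ the space $\mc F(\pi)$ has dimension $Lm+n$ and consists of the jets $\Lambda_L\bar w(t)$ of the smooth trajectories with $\Lambda_L\bar p(t)=\pi$.
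\end{theorem}

We call data satisfying (i) \emph{informative at depth $L$}. By (iv), one random $\pi$ drawn from a density decides informativity with probability one, without knowledge of $\delta$. This is the continuous-time counterpart of the dimension condition of~\cite{V24} that is asked for in~\cite{SV}.

\begin{remark}
By~\eqref{eq:rank}, condition~\eqref{eq:old} forces $\delta=0$ and (i). Hence the theorem of~\cite{SV}, whose conclusion is (iii), holds for all realizable behaviors without (SV). If $\delta=0$, then~\eqref{eq:old} is also necessary. This covers (SV) with $r\ge1$, where $C(p)$ has full row rank. If $\delta>0$, no data satisfy~\eqref{eq:old}. In Example~\ref{ex:hidden}, we have $\dim\mc N_1=3$, $n_y=3$ and $\rank C(p)=1$. Thus $\delta=1$, and the correct rank is $8L+1$ instead of $9L+1$.
\end{remark}

\begin{remark}
The proofs of~\eqref{eq:rank} and of (i)$\Leftrightarrow$(ii) use neither convexity nor interior points of $\PP$. They therefore also apply to finite $\PP$, and to scheduling vectors made of prescribed nonlinear functions of a physical parameter.
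\end{remark}

Realizability can fail where a leading coefficient vanishes. The next result allows this.

\begin{corollary}\label{cor:sing}
Let the rows of $R$ have degrees $\ell_i\ge1$, and let $R_{\rm hc}$ be the matrix of their leading coefficients. Suppose that $R_{\rm hc}H(\rho)$ has full row rank for one $\rho\in\PP$; realizability is not assumed. For $L>\max_i\ell_i$ and $(w,p)\in\B$, each of (ii) and (iii) is equivalent to $\rank\Gamma=L(q-n_k)+\sum_i\ell_i$.
\end{corollary}
The hypothesis holds for every single equation of positive degree. For Example~\ref{ex:rc}, the condition is $\rank\Gamma=3L+1$, even if the capacitance can vanish.

Informative data also parametrize $\B_{\bar p}$ without derivatives of $\bar p$. Let the rows of $K=[K_0\ \cdots\ K_{L-1}]$ span the left kernel of $\Gamma$. Let $\hat K$ have the block rows $[K_k\ \cdots\ K_{L-1}\ 0\ \cdots\ 0]$, $1\le k<L$, each with $Lq$ columns.

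\begin{corollary}\label{cor:sim}
In the setting of Theorem~\ref{thm:main}, let (i) hold and let $\bar p\in L^\infty(\I,\PP)$. Then $\im\hat K\Gamma$ has dimension $n$. For every $\zeta(0)\in\im\hat K\Gamma$ and $\bar u\in L^2$, the equations
\begin{equation}\label{eq:sim}
\dot\zeta_k=\zeta_{k-1}-K_{k-1}\bar z\quad(1\le k<L),\qquad K_{L-1}\bar z=\zeta_{L-1},
\end{equation}
with $\zeta_0=0$ and $\zeta=\col(\zeta_1,\dots,\zeta_{L-1})$, have a unique solution $(\zeta,\bar y)\in W^{1,2}\times L^2$. The last equation determines $\bar y(t)$ from $\zeta(t),\bar u(t),\bar p(t)$. The map $(\zeta(0),\bar u)\mapsto\bar w$ is a linear bijection onto $\B_{\bar p}$.
\end{corollary}

\subsection{Informative Experiments}
For a state $a$ of~\eqref{eq:ss}, let $\mc R(a)$ be the smallest subspace that contains $a$ and every $\im B(\rho)$ and is invariant under every $A(\rho)$. We call $a$ \emph{generating} if $\mc R(a)=\R^n$. This is the algebraic form of span-reachability from $a$; cf.~\cite{PTM}.

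An \emph{experiment with $\kappa$ switches} consists of an initial state, times $0<t_1<\dots<t_\kappa<T$, and the successive constant values $v_0,\dots,v_\kappa\in\R^m\times\PP$ of $(u,p)$.

\begin{theorem}\label{thm:exp}
Let $\B$ be as in Theorem~\ref{thm:main}, fix a realization of dimension $n$, and let $\mu=m+n_pn_w-\delta$. The following statements are equivalent.
\begin{itemize}
\item[(a)] Some trajectory is informative at some depth $L\ge\ell+1$.
\item[(b)] There is a generating state.
\item[(c)] Almost every experiment with $\mu$ switches is informative at every depth $L\ge\ell+1$.
\end{itemize}
Every experiment that starts in a generating state and whose jumps of $z$ span $\Delta$ is informative at all these depths. Conversely, an experiment with $\kappa$ switches that is informative at depth $L$ satisfies
\begin{equation}\label{eq:lower}
\kappa\ge\frac{L\mu-1}{L+n}.
\end{equation}
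In particular, $\kappa\ge\mu$ if $L>(\mu-1)n+1$.
\end{theorem}

For instance, let $m=n_y=n_p=1$ and let (b) hold. Then three switches suffice, whatever the order. For LTI systems, the fact that a scalar step excites every order is shown in~\cite{EZW}. For general bilinear systems, steps and single pulses do not suffice for identification~\cite{SWM}.

Since $\Gamma$ depends continuously on $z\in L^2$, informativity persists under sufficiently fine smoothing of $(u,p)$. Thus differentiable data satisfying~\eqref{eq:old} exist exactly when $\delta=0$ and (b) holds.

\subsection{Beyond Leibniz-Affine Dependence}
Even an affine system~\eqref{eq:ss} need not be Leibniz-affine. For $\dot x=0$, $y=px$, the constant trajectories $(y,p)=(1,1/k)$ converge to $(1,0)$, which is not a trajectory. Sets of the form~\eqref{eq:ker} or~\eqref{eq:rep} are closed under such limits. The test (iv) nevertheless extends. We lift the data by monomials, as in the discrete-time work~\cite{Sas}, and eliminate the state, in the spirit of the input--output equations of~\cite{PMT}.

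Let $\PP=\R^{n_p}$. Let $\B$ now be the behavior of an observable system~\eqref{eq:ss} of dimension $n$ whose entries are polynomials of degree at most $\gamma$. Fix $L\ge n+1$, and let $\phi(\pi)$ list the monomials in $\pi\in\R^{Ln_p}$ of degree at most $(n+1)L\gamma$. Given $(w,p)\in\B\cap(W^{L-1,2}\times W^{L-1,\infty})$, let $\Gamma_\phi$ be the Gramian of $\phi(\Lambda_Lp)\otimes\Lambda_Lw$, and put
\[
\mc F_\phi(\pi)=\{W\mid\phi(\pi)\otimes W\in\im\Gamma_\phi\}.
\]
Let $\mc A_\pi$ be the set of pairs that are analytic on $[0,T]$ and satisfy $\Lambda_L\bar p(0)=\pi$. The data determine
\[
\mathfrak D_\pi=\{(\bar w,\bar p)\in\mc A_\pi\mid\phi(\Lambda_L\bar p)\otimes\Lambda_L\bar w=\Gamma_\phi g\text{ for some }g\in L^2\}.
\]

\begin{theorem}\label{thm:poly}
In this setting, for almost every $\pi$,
\[
\mathfrak D_\pi=\B\cap\mc A_\pi\quad\Longleftrightarrow\quad\dim\mc F_\phi(\pi)=Lm+n,
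\]
and, if these conditions hold, a pair belongs to $\B$ if and only if it is the $L^2$ limit of pairs $(w_k,p_k)\in\mathfrak D_\pi$ with $\|p_k\|_\infty$ and $|\Lambda_Lw_k(0)|$ bounded. If there is a generating state, then some smooth trajectory satisfies the conditions for almost every $\pi$.
\end{theorem}

\section{Conclusion and future work}\label{s:conc}
The smallest LTI embedding of a realizable Leibniz-affine behavior has the same order as the behavior and one input for each independent jump direction. This gives the exact rank condition, a representation of all weak trajectories, and a switch count that is optimal at large depth.

For behaviors that are neither realizable nor covered by Corollary~\ref{cor:sing}, Lemma~\ref{lem:gram} still applies, but we have no formula for $d_L$. Other open problems are the least number of switches at small depth, a smaller dictionary in Theorem~\ref{thm:poly}, and error bounds for noisy data.

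\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:gram}}
The equation $N\Gamma=0$ is equivalent to $N\tilde\Lambda_Lz=0$. This says that $\sum_kN_kJ^{L-1-k}z$ is a polynomial of degree at most $L-2$, that is, that its $(L-1)$st derivative $N(\partial)z$ vanishes. The Gramian in~\eqref{eq:old} has the same left kernel, and hence the same image.

Let $\mc K$ be the left kernel of $\Gamma$. For data in $\B$ we have $\mc K\supseteq\mc N_L$, so $\rank\Gamma\le d_L$. The right-hand side of~\eqref{eq:rep} consists of the pairs annihilated by $\mc K$; for these, take $g=\Gamma^+\tilde\Lambda_L\bar z$ with the pseudoinverse $\Gamma^+$. This set lies in $\B$, because $\mc K$ contains the rows of a representation of degree $\ell$. It contains $\B$ if and only if $\mc K=\mc N_L$. \qed

\subsection{Proof of Lemma~\ref{lem:obs}}
Let $u=0$. Suppose that a state $a$ gives zero output on some interval for all piecewise constant $p$. Then $C(\rho_0)e^{A(\rho_1)\tau_1}\cdots e^{A(\rho_k)\tau_k}a=0$ for all $\rho_i\in\PP$ and all small $\tau_i>0$. Differentiating in each $\tau_i$ at zero gives $a\in\mc U$, so $a=0$.

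Now split the given interval into $n$ parts and choose $p$ on them successively. The initial states that have produced zero output so far form a subspace. If it contains $a\ne0$, the current state reached from $a$ is nonzero. By the first paragraph, some choice on the next part then lowers the dimension of the subspace. After $n$ parts it is zero. \qed

\subsection{Proof of Lemma~\ref{lem:state}}\label{a:state}
We use the cut-and-shift construction and its link with concatenation of trajectories, known for LTI systems from~\cite{RW}.

\emph{Step 1: shifted annihilators are functions of the state.} Let $N=\sum_{k=0}^rN_k\xi^k$ be an annihilator. We construct row vectors $\lambda_{r+1}=0,\lambda_r,\dots,\lambda_0$, with $\lambda_0=0$, such that
\begin{equation}\label{eq:chain}
\lambda_kx=N_kh(x,v)+\lambda_{k+1}f(x,v)\qquad\text{for all }x,v\text{ and }0\le k\le r.
\end{equation}
Along trajectories, the identities with indices $k,\dots,r$ imply
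\begin{equation}\label{eq:cut}
\lambda_kx=\sum_{j\ge k}N_j\partial^{j-k}z .
\end{equation}
Suppose that~\eqref{eq:chain} holds for the indices above $k$. Along a trajectory, its right-hand side for the index $k$ equals $\zeta=\sum_{j\ge k}N_j\partial^{j-k}z$. Since $\partial^k\zeta=-\sum_{j<k}N_j\partial^jz$, the function $\zeta$ differs from $-\sum_{j<k}N_jJ^{k-j}z$ by a polynomial. So $\zeta$ has a continuous representative, which is zero if $k=0$.

Take a trajectory that passes through an arbitrary state $x$ at time $T/2$ and switches there from $v$ to $\tilde v$. Comparing one-sided limits shows that the right-hand side of~\eqref{eq:chain} does not depend on $v$. Setting $u=0$ shows that it is linear in $x$. This defines $\lambda_k$, and $\lambda_0=0$.

Conversely, if functions $\chi,z$ satisfy $N_kz=\lambda_k\chi-\partial(\lambda_{k+1}\chi)$ for all $k$, then the sum telescopes:
\begin{equation}\label{eq:tele}
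N(\partial)z=\lambda_0\chi-\partial^{r+1}(\lambda_{r+1}\chi)=0 .
\end{equation}

\emph{Step 2: the vectors $\lambda_1,\dots,\lambda_r$ of all rows of $R$ span $\R^{1\times n}$.} Otherwise they all vanish on some $a\ne0$. Let $u=0$, and let $p$ be a signal from Lemma~\ref{lem:obs} on each half of $\I$. Let $\chi$ be zero on the first half, and the solution of $\dot\chi=A(p)\chi$, $\chi(T/2)=a$, on the second half. Put $y=C(p)\chi$, so that $z=h(\chi,v)$.

Each $\lambda_k\chi$ is continuous at $T/2$, and so $\partial(\lambda_k\chi)=\lambda_kf(\chi,v)$. By~\eqref{eq:chain} and~\eqref{eq:tele}, $R(\partial)z=0$. The pair thus lies in $\B$ and has a state trajectory $x\in W^{1,2}$. By Lemma~\ref{lem:obs}, $x=0$ on the first half, and hence everywhere. Then $y=0$ on the second half, and Lemma~\ref{lem:obs} gives $a=0$, a contradiction.

Now (a) follows from~\eqref{eq:cut}, and (b) from the identities $\lambda_kf=\lambda_{k-1}x-N_{k-1}h$.

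\emph{Step 3: proof of (c).} Let $b=H(\rho)\col(0,\eta)\in\Delta$. Subtracting~\eqref{eq:chain} for two values of $v$ and using (b) shows that $N_k+\lambda_{k+1}G$ vanishes on $\Delta$. Let $v=(0,\rho)$, let $\theta$ be the unit step at $T/2$, and let $\chi,z$ satisfy
\[
\dot\chi=f(\chi,v)+Gb\,\theta,\qquad z=h(\chi,v)+b\,\theta=H(\rho)\col(0,C(\rho)\chi+\eta\theta).
\]
Then $\lambda_k\chi=N_kz+\lambda_{k+1}\dot\chi$ for every row of $R$, so $R(\partial)z=0$ by~\eqref{eq:tele}. Thus $C(\rho)\chi+\eta\theta$ is an output of~\eqref{eq:ss} for constant $v$. Such an output is continuous, so $\eta=0$. \qed

\subsection{Proof of Proposition~\ref{prop:dim}}
(a) Choose $M$ with $\ker M=\Delta$, and split $MH(p)=[-Q(p)\ \ P(p)]$ according to $w=\col(u,y)$. From $Mh(x,v)=MC_0x$ we obtain $P(p)C(p)=MC_0$ and $P(p)D(p)=Q(p)$. The affine matrix $P(p)$ is injective on $\PP$ by Lemma~\ref{lem:state}(c). Multiplying by $(P^\top P)^{-1}P^\top$ proves the claim for $C,D$. Lemma~\ref{lem:state}(b) then gives it for $A,B$.

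(b) The values of $h$ span $\im C_0+\Delta$, and $\mc N_1$ is the annihilator of this space. The sum is direct by Lemma~\ref{lem:state}(c). Hence
\[
q-\dim\mc N_1=\rank C(\rho_0)+\mu .
\]
As $\rho_0$ was arbitrary, the rank is constant, and $\mu=q-n_y-\delta=m+n_pn_w-\delta$. Injectivity of $P$ gives $q-\mu=\rank M\ge n_y$, that is, $\delta\ge0$. If $C$ has full row rank, then $h$ takes all values $H(\rho)w$. These span $\R^q$ because $\PP$ has interior points, so $\mc N_1=0$ and $\delta=0$.

(c) Differentiating~\eqref{eq:lti} in the sense of distributions gives
\begin{equation}\label{eq:S}
\Lambda_Lz=\mc S\col(x,\Lambda_Le),\qquad\mc S=[\mc O\ \ \mc T].
\end{equation}
Here $\mc O=\col(C_0,\dots,C_0A_0^{L-1})$, and $\mc T$ is block lower triangular with diagonal blocks $E$. In particular, $\mc T$ is injective. We need the following fact.
\begin{itemize}
\item[(J)] Consider a family of trajectories with piecewise constant $v$ whose jumps of $z$ together span $\Delta$. If $\lambda x+\sum_k\nu_k\partial^ke=0$ along all of them, then all $\nu_k$ vanish, and $\lambda$ vanishes on all states visited.
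\end{itemize}
Indeed, suppose that $\nu_k$ is the last nonzero coefficient. Integrating $k$ times shows that $\nu_ke$ has no jumps. But the jumps of $z$ are $E$ times those of $e$, so the latter span $\R^\mu$. This is a contradiction.

Apply (J) to the family of all trajectories with piecewise constant $v$. By~\eqref{eq:S}, $N\in\mc N_L$ if and only if $N\mc S=0$, which also characterizes the annihilators of~\eqref{eq:lti}. Thus $d_L=\rank\mc S$. For $L\ge r+1$, applying (J) to $x=X\Lambda_Lz$ gives
\begin{equation}\label{eq:XS}
X\mc S=[I\ \ 0].
\end{equation}
Since $\mc T$ is injective, so is $\mc S$. Therefore $d_L=n+L\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}
Take $R$ of degree $\ell$ and a realization of dimension $n$. Lemma~\ref{lem:gram} and Proposition~\ref{prop:dim} give~\eqref{eq:rank} and (i)$\Leftrightarrow$(ii). They also give $\im\Gamma\subseteq\im\mc S$, with equality exactly under (i). For $\bar z\in W^{L-1,2}$, the equations in (ii) and (iii) both say that the left kernel $\mc K$ of $\Gamma$ annihilates $\bar z$. Hence (ii) implies (iii).

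Gronwall's inequality and dominated convergence give the following for any system~\eqref{eq:ss} with continuous matrices.
\begin{itemize}
\item[(C)] If $x_k(0)\to x(0)$, if $(u_k,p_k)\to(u,p)$ in $L^2$, and if the $p_k$ are uniformly bounded, then $x_k\to x$ uniformly and $z_k\to z$ in $L^2$.
\end{itemize}
Every scheduling signal is such a limit of smooth signals with values in $\intr\PP$: extend it by an interior point, mollify, and contract toward that point. By Proposition~\ref{prop:dim}(a), these signals and smooth inputs give smooth outputs. So if $\mc K$ annihilates all smooth trajectories with $p$ in $\intr\PP$, then $\mc K=\mc N_L$. In particular, (iii) implies (i).

It remains to treat (iv). Differentiating~\eqref{eq:ss} gives a matrix $\mc G(\pi)$, analytic on $\Omega$, with
\begin{equation}\label{eq:G}
\Lambda_Lw=\mc G(\Lambda_Lp)\col(x,\Lambda_Lu).
\end{equation}
The state and the jets of $u$ and $p$ can be prescribed at any given time. Thus $\im\mc G(\pi)$ is the set of jets of smooth trajectories with scheduling jet $\pi$. We have $\im\mc H\mc G\subseteq\im\mc S$ and $X\mc H\mc G=[I\ \ 0]$. Since $\Lambda_Lw$ contains $\Lambda_Lu$, the matrix $\mc G(\pi)$ is injective, of rank $Lm+n$. We claim that
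\begin{equation}\label{eq:fibre}
\{W\mid\mc H(\pi)W\in\im\mc S\}=\im\mc G(\pi).
\end{equation}
Let $\mc H(\pi)W=\mc S\col(a,e_0,\dots,e_{L-1})$. By~\eqref{eq:XS}, $a=X\mc H(\pi)W$. After subtracting an element of $\im\mc G(\pi)$, we may assume that $a=0$ and that the blocks of $W$ are $\col(0,\eta_k)$. If $\eta_j$ and $e_j$ vanish for $j<k$, block row $k$ reads $H(\pi_0)\col(0,\eta_k)=Ee_k$, where $\pi_0$ is the first block of $\pi$. Lemma~\ref{lem:state}(c) gives $\eta_k=0$, and then $e_k=0$. By induction $W=0$, which proves~\eqref{eq:fibre}.

Consequently $\mc F(\pi)\subseteq\im\mc G(\pi)$, with equality for all $\pi$ under (i). This gives (iv) and the last assertion. Conversely, under (iv), each $N\in\mc K$ satisfies $N\mc H\mc G=0$ on a set of positive measure, and hence on the connected set $\Omega$. So $\mc K$ annihilates all smooth trajectories with $p$ in $\intr\PP$, and (i) follows. \qed

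\subsection{Proof of Corollary~\ref{cor:sing}}\label{a:sing}
Some maximal minor of $R_{\rm hc}H(\rho)$ is a nonzero polynomial, so it has no zeros on some closed ball $\PP_0\subset\intr\PP$. Let $y$ consist of the corresponding components of $w$, and let $\B_0$ be the behavior with scheduling set $\PP_0$. Write $R^i$ for the $i$th row of $R$. Then $R(\partial)z=0$ if and only if there are $x_{i,k}\in W^{1,2}$ with
\[
x_{i,0}=0,\qquad\dot x_{i,k}=x_{i,k-1}-R^i_{k-1}z\quad(1\le k\le\ell_i),\qquad x_{i,\ell_i}=R^i_{\ell_i}z,
\]
namely $x_{i,k}=\sum_{j\ge k}R^i_j\partial^{j-k}z$. On $\PP_0$, the last equations can be solved for $y$. This gives a realization of $\B_0$ of dimension $\sum_i\ell_i$ in which $C$ has full row rank. It is observable, because $w=0$ forces $x=0$. (Under (SV) the same construction works on all of $\PP$, and is static if $r=0$.)

By Proposition~\ref{prop:dim}, the annihilators of $\B_0$ of degree less than $L$ form a space of dimension $Ln_k-\sum_i\ell_i$. This space contains $\mc N_L$. In turn, $\mc N_L$ contains the $Ln_k-\sum_i\ell_i$ rows $\xi^jR^i$, $0\le j<L-\ell_i$, which are independent because $R_{\rm hc}$ has full row rank. So the two spaces agree, and $d_L=L(q-n_k)+\sum_i\ell_i$.

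By Lemma~\ref{lem:gram}, the rank condition is equivalent to (ii), which implies (iii) as before. Under (iii), the density argument of Appendix~\ref{a:main} shows that $\mc K$ annihilates $\B_0$. Hence $\mc K=\mc N_L$. \qed

\subsection{Proof of Corollary~\ref{cor:sim}}
Step 1 of Appendix~\ref{a:state} applies to annihilators of any degree. It gives a matrix $\Theta$ with $\hat K\Lambda_Lz=\Theta x$ along all trajectories. By Step 2, $\Theta$ is injective, since the row space of $K$ contains the rows of $R$. By (J), $\hat K\mc S=[\Theta\ \ 0]$. So $\im\hat K\Gamma=\im\Theta$ has dimension $n$.

For every trajectory, $\zeta=\Theta x$ solves~\eqref{eq:sim}. Conversely, a solution of~\eqref{eq:sim} satisfies $K(\partial)\bar z=0$ and $\zeta=\hat K\Lambda_L\bar z$. It is therefore a trajectory with $\zeta=\Theta x$. Existence, uniqueness and bijectivity follow.

Finally, suppose that $K_{L-1}b=0$. Then $\col(0,\dots,0,b)=\mc S\col(a,e_0,\dots,e_{L-1})$ for some $a,e_k$. Since $\deg X<L-1$, equation~\eqref{eq:XS} gives $a=0$. Triangularity then gives $b=Ee_{L-1}\in\Delta$. By Lemma~\ref{lem:state}(c), the map $\eta\mapsto K_{L-1}H(\rho)\col(0,\eta)$ is injective for every $\rho\in\PP$. \qed

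\subsection{Proof of Theorem~\ref{thm:exp}}\label{a:exp}
\emph{The sufficient condition.} Let $x(0)$ be generating, let the jumps span $\Delta$, and let $\mc X$ be the span of the states visited. If $\lambda\mc X=0$, then $\lambda A_0x+\lambda B_0e=0$ along the experiment. By (J), $\lambda B_0=0$ and $\lambda A_0\mc X=0$. Hence $f(a,v)=A_0a+B_0e(a,v)\in\mc X$ for all $a\in\mc X$ and all $v$. This gives $\mc X\supseteq\mc R(x(0))=\R^n$. Now $N\Gamma=0$ implies $N\mc S=0$, by~\eqref{eq:S} and (J). So the experiment is informative.

\emph{(a)$\Rightarrow$(b).} The state stays in $\mc R(x(0))$. If $\lambda$ vanishes on this space, then $\lambda X$ annihilates the data, and so, by informativity, all of $\B$. Thus $\lambda x=0$ along every trajectory, and $\lambda=0$.

\emph{(b)$\Rightarrow$(c).} The space $\mc R(a)$ is spanned by vectors that are affine in $a$. Hence the generating states form the complement of a proper algebraic set. It remains to show that $\mu$ jumps are almost always independent. We use a stabilization argument modeled on the one for Krylov sequences.

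Take as parameters $x_0\in\R^n$, values $v_i\in\R^m\times\intr\PP$ and durations $\tau_i\in\R$, for $i\ge0$. Let $x_{i+1}$ be the state reached from $x_i$ under $v_i$ in time $\tau_i$, and put
\[
b_i=h(x_i,v_i)-h(x_i,v_{i-1})\in\Delta,\qquad i\ge1 .
\]
Each $b_i$ is analytic in finitely many parameters, which range over a connected open set. So the maximal rank $\sigma_i$ of $[b_1\ \cdots\ b_i]$ is attained almost everywhere. Put $\sigma_0=0$, and let $k$ be the least index with $\sigma_{k+1}=\sigma_k$. Then $\sigma_k=k\le\mu$.

With the other parameters fixed, $x_0\mapsto x_i$ is an affine bijection. By Fubini's theorem, almost everywhere any $k$ consecutive jumps are independent and any $k+1$ consecutive jumps are dependent. Each later jump then lies in the span of its $k$ predecessors. Hence $\sigma_i=k$ for all $i\ge k$.

Fix the parameters with indices up to $k$ so that $b_1,\dots,b_k$ are independent and $x_{k+1}$ is generating. Let $V$ be the span of these jumps. As $\sigma_i=k$, all later jumps lie in $V$ for \emph{every} choice of the later parameters. For $i>k$, varying $v_i$ shows that $x_i$ belongs to
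\[
\mc Y=\{x\mid h(x,v)-h(x,\tilde v)\in V\text{ for all }v,\tilde v\},
\]
where boundary points of $\PP$ are included by continuity. The difference in this definition is the sum of its value for $u=\tilde u=0$, which is linear in $x$, and a term independent of $x$. Since $\mc Y$ is nonempty, the second term always lies in $V$. Thus $\mc Y$ is a linear subspace.

Let $\mc Z\subseteq\mc Y$ be the span of all possible $x_i$, $i>k$. Differentiating $x_{i+1}$ at $\tau_i=0$ gives $f(x_i,v)\in\mc Z$ for all $v$. So $\mc Z$ is invariant under every $A(\rho)$ and contains every $\im B(\rho)$, and
\begin{equation}\label{eq:reach}
\mc Z\supseteq\mc R(x_{k+1})=\R^n .
\end{equation}
Therefore $V=\Delta$ and $k=\mu$. Restricting to positive durations $\tau_0,\dots,\tau_{\mu-1}$ of sum less than $T$ proves (c), because the boundary of $\PP$ is a null set. Clearly (c) implies (a).

\emph{The lower bound.} By Lemma~\ref{lem:gram}, $\rank\Gamma$ is the dimension of the span of the scalar distributions in $\Lambda_Lz$. Between switches, $z$ and its derivatives are affine functions of $x$. So these distributions are combinations of the restrictions of $1$ and of the $n$ state components to the $\kappa+1$ pieces, and of Dirac derivatives of order at most $L-2$ at the $\kappa$ switching times. Thus
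\[
L\mu+n\le(\kappa+1)(n+1)+\kappa(L-1),
\]
which is~\eqref{eq:lower}. Its right-hand side exceeds $\mu-1$ if $L>(\mu-1)n+1$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}
The output rows of~\eqref{eq:G} read
\begin{equation}\label{eq:O}
\Lambda_Ly=O(\Lambda_Lp)x+Z(\Lambda_Lp)\Lambda_Lu,
\end{equation}
where $O,Z$ are polynomial matrices of degree at most $L\gamma$. Let $O'$ consist of the first $L-1$ block rows of $O$, and call $\pi$ \emph{regular} if $\rank O'(\pi)=n$.

\emph{Almost every $\pi$ is regular.} The signal of Lemma~\ref{lem:obs} has a positive definite observability Gramian. By (C), so does some polynomial scheduling signal. A linear system of dimension $n$ with analytic time-varying coefficients is observable on an interval if and only if its observability matrix with $n$ block rows has rank $n$ at some time~\cite{SM}. Since $L-1\ge n$, a regular jet exists. As $O'$ is polynomial, almost every jet is regular.

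\emph{Inclusions for regular $\pi$.} Let $U,Y$ be the input and output parts of $W$. The minors of size $n+1$ of $[O(\pi)\ \ Y-Z(\pi)U]$ are fixed linear functionals of $\phi(\pi)\otimes W$. They vanish on the data, and hence on $\im\Gamma_\phi$. For regular $\pi$, this gives $\mc F_\phi(\pi)\subseteq\im\mc G(\pi)$, and the latter space has dimension $Lm+n$.

Let $\pi$ be regular and $(\bar w,\bar p)\in\mathfrak D_\pi$. Near $t=0$ the scheduling jet stays regular, so the pair satisfies~\eqref{eq:O} with a unique analytic function $\chi$ in place of $x$. Differentiating the first $L-1$ block rows and subtracting the last $L-1$ gives
\[
O'(\Lambda_L\bar p)\big(\dot\chi-A(\bar p)\chi-B(\bar p)\bar u\big)=0 .
\]
Thus $\bar y$ agrees near zero with the response to $(\bar u,\bar p)$ from $\chi(0)$. Both are analytic, so they agree on $[0,T]$. Hence $\mathfrak D_\pi\subseteq\B\cap\mc A_\pi$.

\emph{The equivalence.} The inclusion $\phi(\pi)\otimes\im\mc G(\pi)\subseteq\im\Gamma_\phi$ is a system of polynomial equations in $\pi$. Either it holds for all $\pi$, or it fails for almost all. In the first case, both conditions of the theorem hold at every regular $\pi$. In the second case, both fail almost everywhere, because every element of $\im\mc G(\pi)$ is the jet at zero of a pair in $\B\cap\mc A_\pi$.

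\emph{Limits.} Let $\pi$ be regular and let the conditions hold. For a sequence as in the theorem, the initial states are a fixed linear function of $\Lambda_Lw_k(0)$. They therefore have a convergent subsequence, and the limit pair lies in $\B$ by (C).

Conversely, let $(\bar w,\bar p)\in\B$. There are polynomials $u_k\to\bar u$ and uniformly bounded polynomials $p_k\to\bar p$ in $L^2$ with $\Lambda_Lu_k(0)=0$ and $\Lambda_Lp_k(0)=\pi$. To obtain them, take smooth approximants that equal the prescribed Taylor polynomials on shrinking neighborhoods of zero, approximate their $L$th derivatives uniformly by polynomials, and integrate. Keep the initial state of $(\bar w,\bar p)$. The resulting pairs lie in $\mathfrak D_\pi$, have a common jet at zero, and converge by (C).

\emph{Existence of data.} Let $a$ be generating and lie in a proper subspace $\mc X$. By the argument for~\eqref{eq:reach}, some sequence of constant values of $v$ leads from $a$ out of $\mc X$. By analyticity, the durations can be taken positive and arbitrarily small, so that the end state is again generating. Repeating this gives a trajectory on $\I$ whose states span $\R^n$.

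Let $\mc V$ be the span of all vectors $\phi(\pi)\otimes\mc G(\pi)\col(a,U)$. By linearity, $\mc V$ has a basis of such vectors with parameters $(\pi_i,x(t_i),U_i)$. By continuity, the times $t_i\in\I$ can be taken distinct. Approximate $(u,p)$ as in (C) by smooth signals with jets $(U_i,\pi_i)$ at $t_i$. The states converge uniformly, so for a close approximation the corresponding vectors still form a basis. For these data $\im\Gamma_\phi=\mc V$, which is the first case above. \qed

\end{document}
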